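# The sharp threshold for exact detection of anomalies in stationary and integrated time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multivariate time series in which at most $n^{1-\beta}$ of $n$ observations are shifted in mean. Their positions are arbitrary, so they may form patches of polynomial length. We determine the sharp threshold on the shift above which all anomalies can be identified with probability tending to one. The result holds for every Gaussian process whose $d$-th differences are stationary, with no condition on the spectrum. It therefore covers all Gaussian ARIMA models. It also holds for stable or integrated vector autoregressions with a class of log-concave innovations. For stationary noise, the threshold is attained by single-linkage clustering of sliding windows, which fits no model and estimates no covariance. This follows from a theorem valid for any noise with a concentration property, stationary or not. For Gaussian noise with an integrable inverse spectral density, the same detector also attains the sharp threshold when each anomaly has its own shift.

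*Keywords:* exact anomaly detection, additive outliers, outlier patches, ARIMA models, single linkage, idempotent measures

## 1 Introduction

An additive outlier is an observation of a time series whose mean is shifted while the rest of the series is unaffected. Since Fox [9], such anomalies have usually been located by fitting a model and examining statistics built from its residuals [5, 22]. Two difficulties are well known. An anomaly disturbs the residuals of its neighbours, and adjacent anomalies, called a patch, mask one another [16]. A unit root makes masking worse, because differencing erases the interior of a patch.

For independent noise, the size of shift needed to identify every anomaly is known [3, 4]. Turčičová and Martinková [23] proposed a multivariate version of the corresponding detector, with an estimated covariance, and applied it to ARIMA and VAR residuals. Their theory assumes independent Gaussian observations, which they identify as its main limitation. It leaves open what the threshold is for the time series itself.

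Several results concern dependent noise. Gao and Stoev [10] found the boundary for procedures that threshold individual observations. Hall and Jin [11] showed that the inverse spectral density governs testing for the presence of a sparse signal. The closest works are [14, 15, 17]. They give optimal Hamming rates for independently placed signals when the Gram matrix is known and is sparse, possibly after filtering. Minimum distances between competing patterns appear there, in Forney's analysis of known channels [8], and in work on dependent Gaussian mixtures [19]. The form of our threshold comes from this line of work.

This paper makes two main contributions.

First, we find the threshold for arbitrarily placed anomalies in stationary or integrated noise (Theorems 2 and 3). In the Gaussian case we assume no decay of correlations, invertibility or ergodicity. Helson's theorem on idempotent measures [13] takes the place of such assumptions. With a unit root, the two ends of a patch can be polynomially far apart, and each can be too weak to find by itself. A counting argument shows that this freedom does not change the formula for the threshold.

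Second, we show that for stationary noise one simple detector attains the threshold without knowing the shift, the sparsity, the dependence or the tail of the noise (Theorems 4–6). Gaps between observations have long been used to find outliers [20], and single linkage is well studied for independent samples [1, 12]. The new point is that concentration of measure alone makes its clusters reliable.

Section 2 states the results, Section 3 evaluates the threshold in standard models, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methods

Fix $p\ge1$ and consider observations in $\mathbb R^p$,
$$X_t=\theta_t+\varepsilon_t,\qquad \eta_t=\mathbb 1(\theta_t\ne0),\qquad t=1,\dots,n,\tag{1}$$
where $\theta$ is deterministic. Unless stated otherwise, the anomalies have a common shift, $\theta_t=\eta_ta$. A *detector* is an estimator $\hat\eta$ of $\eta$. It is *exact* on a class of signals if $\mathrm P(\hat\eta\neq\eta)\to0$ uniformly over the class.

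We write $|\cdot|$ for the maximum norm of a vector or the size of a set, $[s,t]$ for an interval of integers, and $\nabla v_t=v_t-v_{t-1}$. A sequence indexed by $\mathbb Z$ is *finite* if it has finitely many nonzero terms.

### 2.1 Thresholding methods for independent data and for residuals

For independent $N(0,1)$ noise and $n^{1-\beta}$ anomalies, the threshold is $\sqrt{2\log n}\,(1+\sqrt{1-\beta})$ [3]. For covariance $\Sigma=CC^\top$, with $C$ the Cholesky factor, [23] compares this number with $\|C^{-1}a\|_1/\sqrt p$. Our results show that the sharp quantity is $\|C^{-1}a\|_2$. The impossibility theorem of [23] needs this correction. For example, take $p=2$, $\Sigma=I$ and $a=(a_1,0)^\top$, with $a_1$ equal to $1.2$ times the univariate threshold. The hypothesis of that theorem holds, yet thresholding the first coordinate is exact.

Thresholding residuals can fail for every size of shift. Take Gaussian AR(1) noise with known coefficient $\phi\in[1/2,1]$ and a patch of two anomalies. The residual at the second anomaly has mean $(1-\phi)a$. The residual at the next, regular, observation has mean $-\phi a$. The latter is larger in absolute value with probability at least $1/2$, and then no threshold classifies both correctly.

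### 2.2 Setting the sharp threshold

**Sparsity conditions.** For $\beta\in(0,1)$, let
$$H_{n,\beta}=\Big\{\eta\in\{0,1\}^n:\ \sum_t\eta_t\le n^{1-\beta}\Big\}.$$

**Noise.** Fix $d\ge0$. We assume that $\xi=\nabla^d\varepsilon$ is a stationary process on $\mathbb Z$ of one of the following two types. If $d\ge1$, the initial values $\varepsilon_{1-d},\dots,\varepsilon_0$ are arbitrary constants.

- **(G)** The process $\xi$ is centered Gaussian, with $\mathrm E\,\xi_{t+h}\xi_t^\top=\int e^{ih\lambda}F(d\lambda)$ for an arbitrary spectral measure $F$. Let $f(\lambda)d\lambda/2\pi$ be the absolutely continuous part of $F$. Put $\nu=2$.
- **(A)** The process $\xi$ is a stable autoregression: $\Pi\xi_t:=\xi_t-\sum_{j=1}^q\Phi_j\xi_{t-j}=e_t$, where $\det(I-\sum_j\Phi_jz^j)\neq0$ for $|z|\le1$. The $e_t$ are i.i.d. with density $e^{-V}$. The function $V$ is convex, and $\nu V(x)/\omega(x)^\nu\to1$ as $|x|\to\infty$, for some norm $\omega$ and some $\nu\ge1$.

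Type (A) includes Laplace, logistic and Subbotin innovations. Throughout,
$$s_n=(\nu\log n)^{1/\nu},\qquad \alpha=(1-\beta)^{1/\nu}.$$

**Distance measure.** Let $v$ be a sequence in $\mathbb R^p$ such that $z=\nabla^dv$ is finite, and put $\hat z(\lambda)=\sum_tz_te^{-it\lambda}$. Define
$$\|v\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\hat z^*f^{-1}\hat z\,d\lambda\quad\text{under (G)},\qquad \|v\|^\nu=\sum_t\omega(\Pi z_t)^\nu\quad\text{under (A)}.$$
Where $f$ is singular, $f^{-1}$ is the pseudoinverse, and the integrand is $+\infty$ if $\hat z$ lies outside the range of $f$.

Fix a direction $b\in\mathbb R^p\setminus\{0\}$ for the shift, and let
$$D_+=\inf_{x\in\{0,1\}^{\mathbb Z}}\|xb\|,\qquad D_\pm=\inf_{x\in\{0,\pm1\}^{\mathbb Z}}\|xb\|,$$
where both infima are over finite nonzero $x$. With the convention $1/\infty=0$, the threshold is
$$\boxed{\ \rho^*=\max\Big\{\frac{1+\alpha}{D_+},\ \frac{2\alpha}{D_\pm}\Big\}.\ }\tag{2}$$
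The first term is the cost of separating a group of anomalies from regular data. The second is the cost of separating two different groups.

**Local distances.** For a finite set $J\subset\mathbb Z$, we define a seminorm that depends only on $(v_t)_{t\in J}$. Under (A), let
$$\|v\|_J^\nu=\sum_{t:\,[t-d-q,t]\subset J}\omega(\Pi\nabla^dv_t)^\nu .$$
Under (G), let $\xi^c$ be the component of $\xi$ that corresponds to the atomless part $F_c$ of $F$, and let
$$\|v\|_J=\sup_w\frac{\sum_tw_t^\top\nabla^dv_t}{\big\{\operatorname{var}(\sum_tw_t^\top\xi^c_t)+|J|^{-1}\sum_t\|w_t\|_2^2\big\}^{1/2}} .$$
The supremum is over nonzero $w$ supported on $\{t:[t-d,t]\subset J\}$, and is zero if this set is empty. In both cases the seminorm increases with $J$. It is unchanged when $v$ and $J$ are translated together.

**Lemma 1.** *Assume (G) or (A).*

*(i) If $\nabla^dv$ is finite, then $\sup_J\|v\|_J=\|v\|\ge c\max_t|\nabla^dv_t|$, where $c>0$ depends only on the noise.*

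*(ii) If $y\in\{0,\pm1\}^{\mathbb Z}$ and $\sup_J\|yb\|_J<\infty$, then $\nabla^dy$ is finite. In particular, $y$ is constant near $-\infty$ and near $+\infty$.*

Part (i) shows that $\rho^*<\infty$.

**Exact anomaly detection.** A *jump* of $\eta$ is a pair $\{t,t+1\}$ with $\eta_t\ne\eta_{t+1}$. A set $J=\{t_1<\dots<t_j\}\subset[1,n]$ is *admissible* for $\eta$ if it contains every jump of $\eta$ lying in $[t_1,t_j]$. Its *type* consists of the values $\eta_{t_1},\dots,\eta_{t_j}$ and the integers
$$\lceil\log_2(t_{i+1}-t_i)\rceil,\qquad 0\le i\le j,$$
where $t_0=0$ and $t_{j+1}=n+1$. Let $N_\eta(J)$ be the number of admissible sets having the same type as $J$.

Call a candidate $\eta\in\{0,1\}^n$ *$m$-feasible* if
$$\|X-\eta a\|_J\le(\nu\log N_\eta(J))^{1/\nu}+s_n/m\quad\text{for all admissible }J\text{ with }|J|\le m.\tag{3}$$
The *constraint detector* $\hat\eta^{\rm con}$ is an $m_n$-feasible candidate with the fewest anomalies, or zero if there is none. It uses $a$ and the law of the noise, but not $\beta$. Choosing the simplest signal that satisfies residual constraints is an idea of [6]. Here the sets $J$ may be disconnected, so that (3) can combine the evidence from both ends of a patch.

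**Theorem 2.** *Assume (G) or (A), with any $d\ge0$. There is a sequence $m_n\to\infty$, depending only on the noise, with the following property. If $\rho>\rho^*$ and $a=\rho_ns_nb$ with $\rho_n\ge\rho$, then*
$$\sup_{\eta\in H_{n,\beta}}\mathrm P_\eta(\hat\eta^{\rm con}\ne\eta)\to0 .$$

The next theorem shows that no detector improves on this.

**Theorem 3.** *Assume (G) or (A), with any $d\ge0$. If $0<\rho<\rho^*$ and $a=\rho s_nb$, then*
$$\inf_{\tilde\eta}\sup_{\eta\in H_{n,\beta}}\mathrm P_\eta(\tilde\eta\ne\eta)\to1 .$$
*The infimum is over all detectors, including those that know $a$, $\beta$ and the law of the noise.*

**Remark 1.** Under (G), suppose that $\xi$ has a nonsingular one-step prediction error covariance $\Sigma_e$. Applying prediction filters at the first nonzero term of $x$ gives $D_\pm^2\ge b^\top\Sigma_e^{-1}b$. Thus (2) never exceeds the threshold for independent observations with covariance $\Sigma_e$, even though thresholding residuals need not attain it.

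### 2.3 A detector that needs no noise model

Put $L=\lceil\log\log n\rceil$, $\ell=L^3$ and $T=\lceil\log^2n\rceil$. The *linkage detector* $\hat\eta^{\rm link}$ is computed as follows.

1. For $t\in I=[L+1,n-L]$, let $W_t$ be the window $(X_{t-L},\dots,X_{t+L})$ with each coordinate clipped to $[-T,T]$.
2. Join $s,t\in I$ if $|W_s-W_t|\le\ell$. Call the connected components *clusters*.
3. Declare all members of a cluster anomalous if more than half of them satisfy $|X_s|>\ell$. Otherwise declare them all regular.
4. Declare $t\notin I$ anomalous if $|X_t|>\ell$.

This takes $O(n^2pL)$ operations. We analyse it under one condition.

- **(C)** For some $\sigma>0$, we have $|\mathrm E\varepsilon_t|\le\sigma$ for all $t$, and every $g:\mathbb R^{pn}\to\mathbb R$ that is 1-Lipschitz in the maximum norm satisfies $\mathrm P(|g(\varepsilon)-\mathrm Eg(\varepsilon)|\ge r)\le2e^{-r/\sigma}$ for all $r>0$.

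Gaussian concentration gives (C), with $\sigma$ independent of $n$, for every Gaussian sequence with bounded means and variances. Condition (C) also holds under (A) with $d=0$. Indeed, log-concave laws satisfy a Poincaré inequality [2], which tensorizes and implies exponential concentration [18, Chapters 3 and 5]. The map $e\mapsto\varepsilon$ is Lipschitz from $\ell_2$ to $\ell_\infty$.

Define the *margin*
$$\Delta=\min\{|W_s-W_t|:\ s,t\in I,\ \eta_s=0,\ \eta_t=1\},$$
with $\min\emptyset=\infty$. The detector succeeds whenever the two classes of windows are separated, whatever their shapes.

**Theorem 4.** *Let $n\ge n_0(p,\sigma)$. For every noise satisfying (C), and every $\theta$ whose nonzero terms satisfy $|\theta_t|>2\ell$,*
$$\mathrm P(\hat\eta^{\rm link}\ne\eta,\ \Delta>\ell)\le e^{-\ell/(13\sigma)}.$$

This theorem assumes neither stationarity, sparsity nor a common shift. For stationary noise, the margin exceeds $\ell$ as soon as the shift is above the threshold.

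**Theorem 5.** *Assume (G) or (A), with $d=0$. If $\rho>\rho^*$ and $a=\rho_ns_nb$ with $\rho_n\ge\rho$, then $\hat\eta^{\rm link}$ is exact on $H_{n,\beta}$.*

Finally, we let each anomaly have its own shift. Put $\Sigma=\operatorname{var}\varepsilon_0$ and $|x|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$. Let $\Theta_{n,\beta}(\rho)$ consist of the signals with at most $n^{1-\beta}$ nonzero terms, each satisfying $|\theta_t|_\Sigma\ge\rho s_n$. Let $D_0$ be the infimum of $\|v\|$ over finite nonzero $v$ whose nonzero terms satisfy $|v_t|_\Sigma\ge1$.

**Theorem 6.** *Assume (G) with $d=0$. Suppose that $F$ is absolutely continuous, $f$ is invertible almost everywhere, and $f^{-1}$ is integrable. Put*
$$\rho_0=\max\{(1+\alpha)/D_0,\ 2\alpha\}.$$
*If $\rho>\rho_0$, then $\hat\eta^{\rm link}$ is exact on $\Theta_{n,\beta}(\rho)$. If $0<\rho<\rho_0$, the minimax error probability over this class tends to one.*

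The term $2\alpha$ expresses complete masking. Large anomalies around an observation can remove all the information that its neighbours carry about it.

**Remark 2.** In [23], exactness means that the Hamming risk $\mathrm E\sum_t|\hat\eta_t-\eta_t|$ tends to zero. Our lower bounds apply to this criterion as well. When $d=0$, and $F$ has no atoms in case (G), a rule that knows the parameters has vanishing Hamming risk for $\rho>\rho^*$ (Appendix B.4). So (2) is then also the Hamming threshold. We do not claim a Hamming bound for the two detectors above.

## 3 Examples

Let $p=b=1$, and let the $e_t$ be independent $N(0,1)$. The critical shift is $\rho^*\sqrt{2\log n}$, with the following distances.

| Noise | $D_+^2$ | $D_\pm^2$ |
|---|---|---|
| $\varepsilon_t=\phi\varepsilon_{t-1}+e_t$, $-1<\phi<1$ | $1+\phi^2$ | $1+\phi^2$ |
| $\nabla\varepsilon_t=\phi\nabla\varepsilon_{t-1}+e_t$, $0\le\phi<1$ | $2(1+\phi^2)$ | $2(1+\phi^2)$ |
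| $\nabla\varepsilon_t=e_t-\psi e_{t-1}$, $0\le\psi<1$ | $2/(1+\psi)$ | $2/(1+\psi)$ |
| $\varepsilon_t=e_t-e_{t-1}$ | $\infty$ | $1$ |

**AR(1).** Here $\|x\|^2=\sum_t(x_t-\phi x_{t-1})^2$. The two ends of the support contribute $1+\phi^2$, and a single anomaly attains this value. The same argument evaluates $D_0$. For arbitrary shifts, Theorem 6 gives the critical squared size
$$2\log n\cdot\max\Big\{\frac{(1+\sqrt{1-\beta})^2}{1+\phi^2},\ \frac{4(1-\beta)}{1-\phi^2}\Big\}.$$

**ARIMA(1,1,0).** With $z=\nabla x$, we have $\|x\|^2=(1-\phi)^2\sum z_t^2+\phi\sum(\nabla z_t)^2$. The integer sequence $z$ takes both signs, so the two sums are at least 2 and 4. A patch of length two attains both bounds. A single anomaly gives $2(1+\phi+\phi^2)$, so patches determine the threshold when $\phi>0$. For the random walk, the critical shift is $\sqrt{\log n}\,(1+\sqrt{1-\beta})$. This is smaller by a factor $\sqrt2$ than the shift needed to classify each increment separately.

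**ARIMA(0,1,1).** Here
$$\|x\|^2=\frac{1-\psi}{1+\psi}\sum_{h\ge1}\psi^{h-1}\sum_t(x_{t+h}-x_t)^2.$$
Each inner sum is at least 2, with equality for a single anomaly.

**Noninvertible MA(1).** Here $\|x\|^2=\sum_t(\sum_{s\le t}x_s)^2$. Only the second term of (2) remains, and the critical shift is $\sqrt{8(1-\beta)\log n}$.

For a non-Gaussian example, take AR(1) noise with innovation density $e^{-|x|}/2$. Then $\nu=1$, and the critical shift is $(2-\beta)\log n/(1+|\phi|)$. The same linkage detector attains it.

## 4 Discussion

Formula (2) gives the boundary of exact detection for the Gaussian ARIMA and stable VAR models that motivate [23], including arbitrary patches of anomalies. In the Gaussian case it depends only on the absolutely continuous part of the spectrum. For stationary noise, a covariance estimator is not needed to reach it.

The results have several limits. For $d\ge1$, our optimal detector uses the shift and the noise law, and it is defined by a search over candidates. We have not shown that a model-free detector attains (2) in that case. Seasonal unit roots and polynomial tails are not covered. Finally, the theory is asymptotic. The slowly growing parameters of the linkage detector were chosen for the proofs, and their calibration in finite samples is not studied here.

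## Appendix A. Properties of the local distances

### A.1 Proof of Lemma 1

We use two classical facts about a finite complex measure $\mu$ on the circle [13, 21].

- *Helson's theorem.* If $\hat\mu$ takes only the values 0 and 1, its support differs from a periodic set by a finite set.
- *Wiener's theorem.* If $\mu$ has no atoms, then $N^{-1}\sum_{|t|\le N}|\hat\mu(t)|^2\to0$.

*Case (G).* Let $z=\nabla^dv$. As $J$ increases to $\mathbb Z$, the term with $|J|^{-1}$ vanishes for each fixed $w$. Hence $\sup_J\|v\|_J$ is the norm of the functional $\sum w_t^\top\xi_t^c\mapsto\sum w_t^\top z_t$, and is infinite if this functional is not well defined.

By the Riesz theorem, the norm is finite exactly when $z_t=\mathrm E\,\xi^c_t\zeta$ for some $\zeta$ in the closed linear span of $\xi^c$. We call $\zeta$ the *representer* of $z$. Under the spectral isometry it corresponds to a function $g$ with
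$$z_t=\int e^{it\lambda}F_c(d\lambda)g(\lambda),\qquad \sup_J\|v\|_J^2=\operatorname{var}\zeta=\int g^*F_c(d\lambda)g.\tag{4}$$

If $z$ is finite, uniqueness of Fourier coefficients makes the first identity equivalent to $F_c(d\lambda)g=\hat z\,d\lambda/2\pi$. This means that $g$ is null for the singular part of $F_c$ and that $fg=\hat z$ almost everywhere. The equality in (i) follows. The inequality follows by taking $w$ with one nonzero coordinate.

We record one consequence. Let $z,z'$ be finite sequences that have representers. The representers of $z$ and $z'_{\cdot-h}$ have covariance
$$\frac1{2\pi}\int e^{-ih\lambda}\hat z^*f^{-1}\hat z'\,d\lambda\ \longrightarrow\ 0\qquad(|h|\to\infty),\tag{5}$$
by the Riemann–Lebesgue lemma.

For (ii), apply (4) to a coordinate in which $b$ is nonzero. It shows that the bounded integer sequence $\nabla^dy$ is the Fourier transform of a finite atomless measure. By Wiener's theorem its support has density zero. The indicator of this support is a polynomial in $\nabla^dy$, so it is also the transform of a finite measure. By Helson's theorem the support differs finitely from a periodic set. That set has density zero, so it is empty.

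*Case (A).* The equality in (i) is immediate. The filter $\Pi$ has an absolutely summable inverse, which gives the inequality. In (ii), the bounded sequence $z=\nabla^dyb$ satisfies $\Pi z_t\to0$ as $|t|\to\infty$. Applying the inverse filter gives $z_t\to0$, so the integer sequence $\nabla^dy$ is finite.

In both cases $y$ agrees near each end with a bounded polynomial, which must be constant. ∎

### A.2 Tail bound and additivity

**Lemma S1.** *For each $m$ there is an almost surely finite random variable $Z\ge0$ with the following property. For every $\lambda\in(0,1)$, $|J|\le m$ and $x\ge0$,*
$$\mathrm P(\|\varepsilon\|_J>Z+x)\le C_{m,\lambda}\,e^{-\lambda x^\nu/\nu}.$$
*Under (A), or if $F$ has no atoms, one can take $Z=0$.*

*Proof.* Under (A), $\|\varepsilon\|_J^\nu$ is a sum of at most $m$ independent copies of $\omega(e_0)^\nu$. Since $\mathrm E\exp(\lambda\omega(e_0)^\nu/\nu)<\infty$, Markov's inequality applies.

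Under (G), write $\xi=\xi^c+\xi'+\xi''$ with independent terms. Here $\xi''$ is a finite sum of random sinusoids, containing enough atoms that $\mathrm E\|\xi'_0\|_2^2\le m^{-2}$. The covariance matrix of $\xi'$ on $J$ is at most $|J|^{-1}$ times the identity. So the squared contribution of $\xi^c+\xi'$ to the seminorm is stochastically dominated by $\chi^2_{pm}$. The contribution of $\xi''$ is at most $Z=m\sup_t\|\xi''_t\|_2$. ∎

**Lemma S2.** *Let $v^1,\dots,v^r$ have finite $d$-th differences and finite norms. Let $\tau_1<\dots<\tau_r$ be integers whose spacings tend to infinity. Then*
$$\Big\|\sum_iv^i_{\cdot-\tau_i}\Big\|^\nu\to\sum_i\|v^i\|^\nu.$$
*Moreover, if $v$ agrees with $v^i_{\cdot-\tau_i}$ on $B_i=[\tau_i-M,\tau_i+M]$ for each $i$, then*
$$\lim_{M\to\infty}\liminf\|v\|^\nu_{B_1\cup\dots\cup B_r}\ge\sum_i\|v^i\|^\nu .$$

*Proof.* Under (A), both statements follow because the supports are eventually disjoint. Under (G), the first follows from (5).

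For the second, put $E^2=\sum_i\|v^i\|^2$. Approximate each representer within $\delta$ in $L^2$ by a finite linear combination of the $\xi^c_t$. Let $w$ be the sum of the translated coefficient sequences. For large $M$, this $w$ is allowed in the definition of the seminorm. Its numerator is at least $E^2-\delta\sum_i\|v^i\|$. By (5), the standard deviation of $\sum w_t^\top\xi_t^c$ is at most $E+r\delta+o(1)$. The other term of the denominator vanishes as $M\to\infty$. Now let $\delta\to0$. ∎

## Appendix B. Proofs of the theorems

Throughout, $k=n^{1-\beta}$.

### B.1 Proof of Theorem 2

For a set $J$ admissible for both $\eta$ and $\eta'$, put
$$K(J)=\Big(\frac{\log N_\eta(J)}{\log n}\Big)^{1/\nu}+\Big(\frac{\log N_{\eta'}(J)}{\log n}\Big)^{1/\nu}.$$
The *blocks* of $J$ are its maximal intervals $B_1<\dots<B_r$. A *gap* is an interval $[\max B_i,\min B_{i+1}]$, and its length is the difference of its endpoints. By admissibility, both sequences are constant on each gap.

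**Lemma S3.** *Let $\eta,\eta'\in H_{n,\beta}$, and let $J$ be admissible for both. Suppose that they differ on every gap, that every block contains a jump of at least one of them, and that every inner block contains jumps of both. Then $K(J)\le1+\alpha+o(1)$. If $B_1$ or $B_r$ contains jumps of both, then $K(J)\le2\alpha+o(1)$.*

*Proof.* If $r=1$, then $N_\eta(J)\le n$, and $N_\eta(J)\le2k$ when $\eta$ jumps in $J$. Both claims follow.

Let $r\ge2$. Let $g_1,g_2$ be the lengths of the first and last gaps, which coincide if $r=2$. Let $G_\eta$ be the product of those $g_i$ for which $\eta$ is constant on the adjacent end block. We claim that
$$N_\eta(J)\le2A\,G_\eta,\tag{6}$$
where $A$ may be any of the following:

- $n/g$, for any gap of length $g$;
- $k/g$, for any gap of length $g$ on which $\eta=1$;
- $k$, if $\eta$ jumps in $J$.

Suppose first that $\eta$ jumps in $J$. The jumps in an admissible set are consecutive jumps of $\eta$, and the type records their places within the blocks. So the first jump locates every block that contains a jump. An end block without a jump then has at most $g_i$ possible positions.

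There are at most $2k$ choices of the first jump. It is also determined by the run of $\eta$ containing any specified gap. If that gap has length $g$ in $J$, the run has length greater than $g/2$. There are at most $2n/g$ such runs, and at most $2k/g$ such runs of ones. This proves (6) in this case.

If $\eta$ does not jump in $J$, then $r=2$ and $G_\eta=g^2$. Choosing the first point and the gap length gives $N_\eta(J)\le ng$, or $N_\eta(J)\le kg$ if $\eta=1$ on $J$. So (6) holds again.

Write $N=N_\eta(J)$ and $N'=N_{\eta'}(J)$. Suppose that $B_r$, say, contains jumps of both sequences. Then $G_\eta G_{\eta'}\le g_1$. Take $A=k/g_1$ for the sequence that equals one on the first gap, and $A=k$ for the other. This gives $NN'\le4k^2$, and concavity of $x^{1/\nu}$ gives the second claim.

In general, let $g=\max(g_1,g_2)$, and suppose that $\eta=1$ on the corresponding gap. Since $G_\eta G_{\eta'}\le g^2$, we get $NN'\le4nk$. If $\eta$ is constant on at most one end block, then $N\le2k$. Otherwise $G_{\eta'}=1$ and $N'\le2k$. The function $x^{1/\nu}+(2-\beta-x)^{1/\nu}$ is nondecreasing on $[0,1-\beta/2]$ and equals $1+\alpha$ at $x=1-\beta$. This gives the first claim. ∎

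**Step 1: the true indicator is feasible.** Fix $m$. There are $n^{o(1)}$ types of sets with at most $m$ points, and each type has $N\le n^m$ members. Apply Lemma S1 with $x=(\nu\log N)^{1/\nu}+s_n/(2m)$. Then
$$x^\nu/\nu\ge\log N+(2m)^{-\nu}\log n .$$
Hence (3) fails for the true $\eta$ with probability at most
$$\mathrm P\big(Z>s_n/(2m)\big)+n^{m(1-\lambda)-\lambda(2m)^{-\nu}+o(1)}.$$
For $\lambda$ close to one this tends to zero, uniformly in $\eta$ and $a$. The same remains true for some $m_n\to\infty$ growing slowly enough.

When the true indicator is feasible, $\hat\eta^{\rm con}$ is feasible and lies in $H_{n,\beta}$. It remains to show that, for large $n$, two distinct members of $H_{n,\beta}$ cannot both be feasible.

Suppose that they can for infinitely many $n$. Call them $\eta,\eta'$ and put $x=\eta'-\eta$. The triangle inequality gives
$$\rho\|xb\|_J\le K(J)+2/m_n\tag{7}$$
whenever $J$ is admissible for both and $|J|\le m_n$. We derive a contradiction, passing to subsequences freely.

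**Step 2: local limits of $x$.** The nonzero vector $x$ has at most $2k=o(n)$ nonzero terms. So it has a maximal run of zeros whose length tends to infinity, with a nonzero term next to it. Suppose this term is on the right, at position $\tau_1$. The other case is the mirror image.

If $n-\tau_1$ is bounded, take $J=[n-M,n]$ with $M$ large and fixed. Its type has a single member, so $K(J)=0$. But $\|xb\|_J$ is bounded away from zero, which contradicts (7).

Thus $n-\tau_1\to\infty$, and we may assume that $x_{\tau_1+\cdot}$ converges pointwise to a sequence $y^1$. Intervals are always admissible and have $K\le2$. By (7) and Lemma 1, $y^1$ has finite norm and is constant near both ends. It is nonconstant, and $y^1_{-\infty}=0$.

Given $\tau_i$ and $y^i$, stop if $y^i_{+\infty}=0$. Call this a *closed ending*. Otherwise, let $\tau_{i+1}$ be the first position after the last jump of $y^i_{\cdot-\tau_i}$ at which $x\ne y^i_{+\infty}$. Put $\tau_{i+1}=n+1$ if there is no such position. Then $\tau_{i+1}-\tau_i\to\infty$. Stop if $n-\tau_{i+1}$ is bounded, and call this a *boundary ending*. Otherwise define $y^{i+1}$ as the limit of $x_{\tau_{i+1}+\cdot}$. It is again nonconstant, has finite norm and is constant near both ends.

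Let $B_i=[\tau_i-M,\tau_i+M]$, with $M$ large enough to cover all jumps of the limits under consideration. Between consecutive blocks, $x$ is constantly $1$ or $-1$. So $\eta$ and $\eta'$ are constant and different there.

Call $y^i$ *mixed* if it takes both values $1$ and $-1$. In that case both $\eta$ and $\eta'$ jump in $B_i$.

If both end values of $y^i$ are nonzero, which requires $d\ge1$, then $y^i$ is mixed. Otherwise $1-|y^i|$, taken termwise, would be a finite nonzero 0–1 sequence with the same norm. Then (7) and Lemma S3 for one block would give $\rho D_+\le1+\alpha$, contrary to $\rho>\rho^*$.

Lemma S3 therefore applies to $B_1\cup\dots\cup B_r$ at every stage $r$. Put $E_r=(\sum_{i\le r}\|y^ib\|^\nu)^{1/\nu}$. By (7) and Lemma S2,
$$\rho E_r\le1+\alpha,\qquad\text{and}\qquad\rho E_r\le2\alpha\ \text{ if }y^1\text{ or }y^r\text{ is mixed}.\tag{8}$$
Each $\|y^ib\|$ is at least $c|b|$, by Lemma 1(i). So the construction stops at some finite $r$.

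**Step 3: a closed ending is impossible.** If $r=1$, then $y^1$ is finite and nonzero. If $r\ge2$, put $c_1=y^1_{+\infty}$ and $c_r=y^r_{-\infty}$, and consider
$$c_1y^1+c_ry^r_{\cdot-h}-1 .$$
For large $h$, this is a finite nonzero sequence with values in $\{0,\pm1\}$. Its values lie in $\{0,1\}$ if neither $y^1$ nor $y^r$ is mixed. Let $h\to\infty$ and use Lemma S2. For every $r$ we obtain $E_r\ge D_\pm$, and $E_r\ge D_+$ if neither end is mixed. Both alternatives contradict (8), because $\rho>\rho^*$.

**Step 4: a boundary ending is impossible.** Let $J=B_1\cup\dots\cup B_r\cup[n-M,n]$. For large $M$ it is admissible for both sequences. Every set of its type ends at $n$. Counting jumps from the right therefore locates all its blocks except possibly the first.

Thus $N_\eta(J)=1$ if $\eta$ jumps in $B_1$. Otherwise $N_\eta(J)$ is at most the length of the first gap. That length is at most $k$, since one of the sequences equals one there. The same statements hold for $\eta'$.

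If $y^1$ is mixed, then $K(J)=0$, which contradicts (7). Otherwise $K(J)\le\alpha$, so $\rho\|y^1b\|\le\alpha$. For large $h$, the sequence $|y^1|-|y^1_{\cdot-h}|$ is finite, nonzero and 0–1 valued. Hence $\rho D_+\le2\rho\|y^1b\|\le2\alpha$, again a contradiction. ∎

### B.2 Proof of Theorem 3

We use the standard device of exchanging two sites to increase the likelihood.

**Lemma S4.** *Let $u,v$ be finite sequences with different supports. Let $\kappa_1,\kappa_2\in(0,1]$ and $\rho>0$ satisfy*
$$y:=\rho\|v-u\|<\kappa_1^{1/\nu}+\kappa_2^{1/\nu}.$$
*Put $N_i=\lfloor n^{\kappa_i}/\log^2n\rfloor$. At each of the first $N_1+N_2$ positive multiples of $\lceil\log n\rceil$, place a translate of $\rho s_nu$ or $\rho s_nv$. Choose the $N_2$ sites carrying $v$ uniformly at random. Then every detector fails with probability tending to one.*

*Proof.* Extend $\theta$ by zero and give the detector the entire sequence $(\nabla^dX_t)_{t\in\mathbb Z}$. Distinct assignments give distinct $\eta$, and the best rule maximizes the likelihood. It suffices to show that, with probability tending to one, exchanging a $u$-site and a $v$-site strictly increases the likelihood.

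Under (G), let $\zeta_j$ be the representer of the translate of $\rho s_n\nabla^d(v-u)$ at site $j$. Its standard deviation is $ys_n$. By the Cameron–Martin formula [7], exchanging a $u$-site $i$ with a $v$-site $j$ changes the log likelihood by
$$\zeta_i-\zeta_j-\tfrac12\operatorname{var}(\zeta_i-\zeta_j).$$
By (5), the correlations between distinct $\zeta_j$ tend to zero uniformly. Slepian's comparison with an equicorrelated family shows that the maximum of $\zeta_i$ over the $u$-sites is at least $(\sqrt{\kappa_1}-o_{\mathrm P}(1))\,ys_n^2$. The same holds for $-\zeta_j$ over the $v$-sites, with $\kappa_2$. So the best exchange gains at least
$$ys_n^2\big(\sqrt{\kappa_1}+\sqrt{\kappa_2}-y-o_{\mathrm P}(1)\big),$$
which is positive with probability tending to one.

Under (A), let $h=\Pi\nabla^d(v-u)/\|v-u\|$. It has finite support and $\sum_t\omega(h_t)^\nu=1$. For fixed real $x$, summing over this support gives
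$$\sum_tV(xs_nh_t+O(1))=(|x|^\nu+o(1))\log n .$$
Choose $x_1,x_2\in(0,y]$ with $x_i^\nu<\kappa_i$ and $x_1+x_2>y$. At a given site, the innovations lie within distance one of $x_1s_nh$ with probability $n^{-x_1^\nu+o(1)}$. Different sites are independent, so with probability tending to one this happens at some $u$-site. Likewise, some $v$-site has innovations within distance one of $-x_2s_nh$. Exchanging these two sites gains
$$\big(x_1^\nu+x_2^\nu-(y-x_1)^\nu-(y-x_2)^\nu+o(1)\big)\log n .$$
This is positive, since $0\le y-x_1<x_2$ and $0\le y-x_2<x_1$. ∎

If $\rho D_+<1+\alpha$, choose a finite nonzero 0–1 sequence $x$ with $\rho\|xb\|<1+\alpha$. Apply the lemma with $u=0$, $v=xb$, $\kappa_1=1$ and $\kappa_2=1-\beta$.

If $\rho D_\pm<2\alpha$, choose a finite nonzero $x=x^+-x^-$ with values in $\{0,\pm1\}$ and $\rho\|xb\|<2\alpha$. Apply the lemma with $u=x^-b$, $v=x^+b$ and $\kappa_1=\kappa_2=1-\beta$.

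In both cases the prior is supported on $H_{n,\beta}$ for large $n$. ∎

### B.3 Proof of Theorem 4

Put $r=\ell/6$. Let $\mathcal Z$ be the set of integer points of $[-T,T]^{p(2L+1)}$, and let $M=|\mathcal Z|$. Then $\log M=O(L^2)=o(\ell)$.

**Step 1: the windows are close to a deterministic set.** For $z\in\mathcal Z$, the function $g_z=\min_{t\in I}|W_t-z|$ is 1-Lipschitz in $\varepsilon$. Let $\mathcal G$ be the set of noise vectors for which $|g_z-\mathrm Eg_z|\le r$ for all $z$. By (C), $\mathrm P(\mathcal G^c)\le2Me^{-r/\sigma}$. Define the deterministic set
$$\mathcal K=\{z\in\mathcal Z:\mathrm Eg_z\le r+1\}.$$
On $\mathcal G$, every grid point within distance one of a window belongs to $\mathcal K$. Also, every point of $\mathcal K$ is within $2r+1$ of a window.

**Step 2: each index belongs to a deterministic component.** Join two points of $\mathcal K$ if their distance is at most $r+2$. On $\mathcal G$, the grid points within distance one of $W_t$ lie in a single component of this graph. Assign $t$ to that component.

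Partition $\mathcal G$ into finitely many cells according to the resulting assignment of all indices. If two noise vectors assign some $t$ differently, the two values of $W_t$ differ by more than $r$. Hence distinct cells are at distance at least $r$.

Two sets $A,B$ at distance at least $r$ satisfy
$$\min\{\mathrm P(A),\mathrm P(B)\}\le\gamma:=2e^{-r/(2\sigma)},$$
by (C) applied to the distance from $A$. List the cells in any order, and stop when their total probability first exceeds $\gamma$. This happens for large $n$. The cells before the last one listed have total probability at most $\gamma$. By the displayed inequality, so do the cells after it. Thus one cell $\mathcal G_0$ has probability at least $\mathrm P(\mathcal G)-2\gamma$.

On $\mathcal G_0$, the assignment is a fixed partition of $I$ into at most $M$ nonempty classes.

**Step 3: clusters are unions of classes.** Two windows within $2r+1$ of equal or adjacent points of $\mathcal K$ are at distance at most $5r+4\le\ell$. Every point of $\mathcal K$ has such a window. So on $\mathcal G_0$, each class lies inside one cluster.

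**Step 4: the vote is correct.** Condition (C) gives
$$\mathrm P(|\varepsilon_t|>x)\le6p\,e^{-x/\sigma}.\tag{9}$$
The classes are deterministic. By Markov's inequality, the probability that $|\varepsilon_t|>\ell$ for at least half of a given class is at most $12pe^{-\ell/\sigma}$. Exclude these events, and also the event that $|\varepsilon_t|>\ell$ for some $t\notin I$.

On the remaining part of $\mathcal G_0$, a strict majority of every cluster satisfies $\mathbb 1(|X_t|>\ell)=\eta_t$. So does every $t\notin I$. If $\Delta>\ell$, then $\eta$ is constant on each cluster, and the detector is correct. The total excluded probability is at most
$$2Me^{-\ell/(6\sigma)}+4e^{-\ell/(12\sigma)}+12p(M+L)e^{-\ell/\sigma}\le e^{-\ell/(13\sigma)}$$
for large $n$. ∎

### B.4 Proof of Theorem 5

Write $\|\cdot\|_{(m)}$ for $\|\cdot\|_{[-m,m]}$. There are $m$ and $\delta>0$ such that every $x$ with $x_0=1$ satisfies
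$$\rho\|xb\|_{(m)}>\begin{cases}1+\alpha+3\delta,&x\in\{0,1\}^{\mathbb Z},\\ 2\alpha+3\delta,&x\in\{0,\pm1\}^{\mathbb Z}.\end{cases}\tag{10}$$
Indeed, suppose one of these inequalities failed with $\delta=0$ for every $m$. A pointwise limit of counterexamples would be finite by Lemma 1, and would contradict $\rho>\rho^*$. For fixed $m$ only finitely many words occur, so some $\delta>0$ works.

Let $S$ be the set of indices within distance $m$ of an anomaly. Then $|S|\le(2m+1)k$. By Lemma S1 and a union bound, with probability tending to one,
$$\|\varepsilon_{t+\cdot}\|_{(m)}\le\begin{cases}(1+\delta)s_n,&t\in[m+1,n-m],\\(\alpha+\delta)s_n,&t\in S\cap[m+1,n-m].\end{cases}\tag{11}$$
By (9), we may also assume that $\max_t|\varepsilon_t|\le T/8$.

Let $s,t\in I$ with $\eta_s=0$ and $\eta_t=1$. Apply (10) to $\eta_{t+\cdot}-\eta_{s+\cdot}$, using the first line if $s\notin S$ and the second otherwise. Together with (11), this gives
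$$\|X_{t+\cdot}-X_{s+\cdot}\|_{(m)}\ge\delta s_n.$$
This fixed seminorm is bounded by a multiple of the maximum norm. Also $L\ge m$ for large $n$, and $\ell=o(s_n)$. So the unclipped windows differ by more than $\ell$.

If $|a|\le T/2$, no clipping occurs. If $|a|>T/2$, the clipped central entries differ by at least $T/4$. In either case $\Delta>\ell$, and Theorem 4 completes the proof. ∎

*Proof of Remark 2.* For $t\in[m+1,n-m]$, declare $t$ anomalous if $\|X_{t+\cdot}-ua\|_{(m)}\le(\alpha+\delta)s_n$ for some 0–1 word $u$ with $u_0=1$. By (10), an error at $t$ requires a violation of (11) at $t$. Since $Z=0$ in Lemma S1, the expected number of violations tends to zero. At the other $2m$ indices, use the rule $|X_t|>\ell$ and apply (9). ∎

### B.5 Proof of Theorem 6

*Upper bound.* Choose $\delta>0$ with $\rho D_0>1+\alpha+3\delta$ and $\rho>2\alpha+3\delta$. There is an $m$ such that
$$\rho\|v\|_{(m)}>1+\alpha+3\delta$$
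whenever $v_0\ne0$ and all nonzero terms of $v$ satisfy $|v_t|_\Sigma\ge1$.

To see this, suppose there is a counterexample for each $m$. Their terms in $[-m,m]$ are uniformly bounded, so a subsequence converges pointwise. The limit satisfies (4). Since $F$ is absolutely continuous, its terms tend to zero by the Riemann–Lebesgue lemma. The limit is therefore finite, contrary to the choice of $\delta$.

With probability tending to one, (11) holds, $\max_t|\varepsilon_t|\le T/8$, and $|\varepsilon_t|_\Sigma\le(\alpha+\delta)s_n$ on $S$. Let $\eta_s=0$ and $\eta_t=1$. If $s\notin S$, the two windows differ by at least $\delta s_n$ in $\|\cdot\|_{(m)}$. If $s\in S$, then $|X_t-X_s|_\Sigma\ge\delta s_n$.

In both cases the windows differ by at least $cs_n$ in a coordinate where the window at $s$ is bounded by $T/8$. After clipping, the difference is at least $\min(cs_n,7T/8)>\ell$. Theorem 4 applies.

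*Lower bound.* If $\rho D_0<1+\alpha$, apply Lemma S4 with $u=0$, $\kappa_1=1$, $\kappa_2=1-\beta$, and $v$ nearly attaining $D_0$.

Now suppose that $\rho<2\alpha$. Consider the Hilbert space of sequences that have representers, with the norm given by (4). Fix $b$ with $|b|_\Sigma=1$. The sequence represented by $b^\top\Sigma^{-1}\varepsilon_0$ has norm one, and its term at time zero is $b$.

Finite sequences belong to this space because $f^{-1}$ is integrable. They are also dense in it. Indeed, the function $g$ in (4) is integrable by the Cauchy–Schwarz inequality, and orthogonality to all finite sequences makes every Fourier coefficient of $g$ vanish. Evaluation at time zero is continuous. After rescaling, we therefore obtain a finite $h$ with $|h_0|_\Sigma=1$ and $\rho\|h\|<2\alpha$.

Let $u_t$ be a fixed large vector at each $t\neq0$ in the support of $h$, and zero elsewhere. Put $v=u+h$. All nonzero terms of $u$ and $v$ have $\Sigma$-norm at least one, and $u_0=0\ne v_0$. Lemma S4 with $\kappa_1=\kappa_2=1-\beta$ completes the proof. ∎
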